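\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\cF}{\mathcal{F}}

\title{A Short Convergence Proof for Multiagent Q-Learning\\ in Traffic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The signals of a congested road network can be timed by placing a separate
Q-learning agent at each junction. Sen and Bhatnagar, working with a fixed
local model for each junction, obtained almost sure convergence of this scheme
from Tsitsiklis' theorem on asynchronous stochastic approximation. We give a
direct proof of about one page, which includes a proof of that theorem. We
divide the error by its running maximum and add the tail of the
correspondingly scaled noise series. A single inequality for the resulting
sequence gives boundedness and convergence together. The only results quoted
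are Banach's fixed point theorem and the convergence of martingales bounded in
$L^2$.
\end{abstract}

\section{Introduction}

Choosing green times in a road network is a stochastic control problem whose
state space grows exponentially with the number of junctions. Multi-agent
reinforcement learning avoids this growth by letting each junction learn from
its own queues and from a cost that also counts the queues of its neighbours
\cite{PHB}.

Sen and Bhatnagar \cite{SB} study the convergence of this algorithm. They stack
the Q-values of all the junctions into one vector, check that its mean update
is a contraction and that its noise has controlled variance, and appeal to
Tsitsiklis \cite{T}. The difficulty lies in the theorem appealed to. Its
standard proof has three parts: a convergence lemma for scalar noise averages,
a proof that the iterates are bounded, and an induction over a sequence of
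shrinking boxes.

Our objective is to replace all three parts by one inequality,
\eqref{eq:key} below. The convergence theorem is known, and our contribution is
the proof. It allows random step sizes that differ between components,
exploration that depends on the whole history, and unbounded costs.

We proceed in three stages.
\begin{itemize}
\item First, we describe the algorithm and state the convergence theorem with
its conditions written out.
\item Second, we set up the stochastic approximation scheme, and say what our
argument takes from earlier proofs and what it removes.
\item Finally, we prove that the scheme converges and apply this to the
traffic network.
\end{itemize}

\section{Modelling and Convergence Conditions}

\subsection{Modelling the junctions}

We use the model of \cite{SB}. There are finitely many junctions. Junction $j$
has a finite state set $S_j$ and a finite set $A_j$ of green durations. Its
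state $s_j(t)$ records the active phase and the occupancy levels
$q^j_l(t)\in\{0,1,2\}$ of its $L_j$ incoming lanes. After choosing the action
$a_j(t)$, it observes $s_j(t+1)$ and the cost
\begin{equation}\label{eq:cost}
c_j(t)=\frac{1}{|N_j|}\sum_{k\in N_j}\sum_{l=1}^{L_k}q^k_l(t+1),
\end{equation}
where $N_j$ consists of $j$ and its neighbours.

\subsection{The Q-learning algorithm}

Let $I$ be the finite set of triples $i=(j,s,a)$ with $s\in S_j$ and
$a\in A_j$, and let $\|\cdot\|$ be the maximum norm on $\mathbb{R}^I$. We say
that $i$ is \emph{visited} at time $t$ if $(s_j(t),a_j(t))=(s,a)$. Fix a
discount factor $\beta\in[0,1)$. From an arbitrary $Q(0)\in\mathbb{R}^I$, the
agents compute
\begin{equation}\label{eq:Q}
Q_i(t+1)=Q_i(t)+\gamma_i(t)\bigl(Y_j(t)-Q_i(t)\bigr),
\qquad
Y_j(t)=c_j(t)+\beta\min_{v\in A_j}Q_{j,s_j(t+1),v}(t).
\end{equation}
The step size $\gamma_i(t)\ge0$ is zero unless $i$ is visited at time $t$. We
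write $\cF_t$ for the history of the network up to and including the choice of
actions and step sizes at time $t$. Thus $Q(t)$ and $\gamma_i(t)$ are
$\cF_t$-measurable, and $Y_j(t)$ is $\cF_{t+1}$-measurable.

As in \cite[Section 5.5.2]{SB}, each junction has fixed mean costs
$\bar c_j(s,a)$ and transition probabilities $P_j(s'\mid s,a)$. They define a
map $F:\mathbb{R}^I\to\mathbb{R}^I$ by
\begin{equation}\label{eq:F}
F_{j,s,a}(Q)=\bar c_j(s,a)
+\beta\sum_{s'\in S_j}P_j(s'\mid s,a)\min_{v\in A_j}Q_{j,s',v}.
\end{equation}
The following conditions are required almost surely, for all $i=(j,s,a)$ and
all $t$.
\begin{description}
\item[(C1)] The step sizes applied to $i$ satisfy
$\sum_t\gamma_i(t)=\infty$ and $\sum_t\gamma_i(t)^2<\infty$.
\item[(C2)] If $i$ is visited at time $t$, then
$E[Y_j(t)\mid\cF_t]=F_i(Q(t))$.
\item[(C3)] $E[c_j(t)^2\mid\cF_t]\le\sigma^2$ for a constant $\sigma$.
\end{description}

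\begin{theorem}[the main result of \cite{SB}]\label{thm:main}
The map $F$ has a unique fixed point $Q^*$. Under \textup{(C1)--(C3)},
$Q(t)\to Q^*$ almost surely.
\end{theorem}

These are the conditions used in \cite[Section 5.7]{SB}. Condition (C1) is the
requirement there on visits and step sizes. It holds, for example, if every
triple is visited infinitely often and its $n$-th visit uses the step size
$\gamma(n)$, where $\sum\gamma(n)=\infty$ and $\sum\gamma(n)^2<\infty$. It also
allows a common clock, provided the step sizes at the visits to each triple
have infinite sum.

Condition (C2) says that the noise around $F$ has conditional mean zero. It
holds when, given $\cF_t$, the cost has mean $\bar c_j(s,a)$ and the next local
state has law $P_j(\cdot\mid s,a)$. In \cite{SB} it is built into the
definitions of $F$ and of the noise, and is not listed separately.

Condition (C3) is automatic for the cost \eqref{eq:cost}, which lies between
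$0$ and $2\max_kL_k$. It also covers the costs of finite variance permitted by
the noise bound in \cite{SB}.

\subsection{Examples with one and two junctions}

Since \cite{SB} states its result informally, we check that (C1) cannot be
weakened to infinitely many visits and that (C2) cannot be omitted. The proof
does not use these examples.

Take one junction with one state, two actions, constant cost $1$ and $Q(0)=0$.
Both entries of $Q^*$ equal $M=1/(1-\beta)$. Use the common clock
$\gamma(t)=1/(t+2)$, and play the second action exactly at the times $2^n-2$,
$n\ge2$. All values and targets stay in $[0,M]$, so the value of the second
action never exceeds $M\sum_{n\ge2}2^{-n}=M/2$. Both actions are played
infinitely often, but $Q(t)\not\to Q^*$.

Next take two neighbouring junctions with one lane each, and use the step size
$1/n$ at the $n$-th visit to a triple. Junction 1 has an empty lane, one state
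and one action. The next occupancy at junction 2 equals its action
$a_2(t)\in\{0,1\}$, so $c_1(t)=a_2(t)/2$. While junction 2 holds the action
$a$, the Q-value of junction 1 tends to $aM/2$. Let junction 2 switch whenever
it has held its action for at least two steps and this value is within $1/8$
of $aM/2$. Every triple is visited infinitely often, so (C1) and (C3) hold. Yet
the value is at most $1/8$ infinitely often and at least $3/8$ infinitely
often. Thus (C2) is a real restriction on the interaction between the agents.

\section{Stochastic Approximation Setting}

\subsection{The basic scheme}

The error $Q(t)-Q^*$ will be shown to follow a recursion of the form
\begin{equation}\label{eq:SA}
x_i(t+1)=\bigl(1-\gamma_i(t)\bigr)x_i(t)
+\gamma_i(t)\bigl(d_i(t)+w_i(t)\bigr),\qquad i\in I.
\end{equation}
Here $x(t)$, $\gamma_i(t)\ge0$ and the drift $d_i(t)$ are $\cF_t$-measurable,
and the noise $w_i(t)$ is $\cF_{t+1}$-measurable. Define the running maximum
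\[
G(t)=\max\{1,\|x(0)\|,\dots,\|x(t)\|\}.
\]
We assume the following almost surely, for all $i$ and $t$, with constants
$\beta\in[0,1)$ and $K<\infty$.
\begin{description}
\item[(A1)] $|d_i(t)|\le\beta\|x(t)\|$.
\item[(A2)] $\sum_t\gamma_i(t)=\infty$ and $\sum_t\gamma_i(t)^2<\infty$.
\item[(A3)] $E[w_i(t)\mid\cF_t]=0$ and $E[w_i(t)^2\mid\cF_t]\le KG(t)^2$.
\end{description}
Boundedness of the iterates is not assumed.

\begin{theorem}[Tsitsiklis \cite{T}; see also \cite{JJS}]\label{thm:SA}
Under \textup{(A1)--(A3)}, $x(t)\to0$ almost surely.
\end{theorem}

\subsection{Earlier proofs in this setting}

Tsitsiklis' proof, also presented in \cite[Chapter 4]{BT}, has the three parts
listed in the introduction. Jaakkola, Jordan and Singh \cite{JJS} split the
error into two processes and use a scalar stochastic approximation lemma, a
rescaling lemma and a lemma on the noiseless recursion. Szepesv\'ari and
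Littman \cite{SL} evaluate the noise at the fixed point, and also use lemmas of
these three kinds.

For bounded costs, boundedness of the Q-values is an easy induction \cite{Go},
but this removes only one of Tsitsiklis' three parts. The proof of Watkins and
Dayan \cite{WD} for that case, given in elementary form by Regehr and Ayoub
\cite{RA}, builds an auxiliary decision process and quotes a scalar
Robbins--Monro theorem. The recent drift arguments of Zhang \cite{Z} and Chandak
\cite{C} treat, respectively, a fixed sampling policy and a step size common to
all components. They do not cover the general asynchrony in (A2).

Our proof combines three existing ideas. Dividing the noise by a nondecreasing
bound on the iterates comes from the boundedness proof in \cite{T}. Deducing
convergence of a process from that of a rescaled version comes from \cite{JJS}.
Absorbing noise by adding the tail of its series is the perturbed state device
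of stochastic approximation \cite{KY}; vanishing martingale tails are also used
for bounded Q-learning iterates in \cite{B}.

The step we have not seen elsewhere is to apply the tail correction directly to
$x(t)/G(t)$, one sign at a time. This sequence is bounded by definition, and an
increase in $G$ only moves it towards zero. Changes of scale therefore need no
separate analysis. The argument needs no scalar averaging theorem, preliminary
stability proof, comparison process or induction over boxes.

\section{Convergence Proof}

We quote two textbook facts. A martingale whose second moments are uniformly
bounded converges almost surely to a finite limit \cite[Section 12.1]{W}. A
contraction of a nonempty complete metric space has a unique fixed point.

\subsection{Asynchronous Update}

\begin{proof}[Proof of Theorem \ref{thm:SA}]
Put
\[
y(t)=\frac{x(t)}{G(t)},\qquad
\ell=\limsup_{t\to\infty}\|y(t)\|\le1,\qquad
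R_i(t)=\sum_{u\ge t}\frac{\gamma_i(u)w_i(u)}{G(u)}.
\]

\emph{The series converges almost surely.} Given an integer $m\ge1$, keep its
$u$-th term only on the $\cF_u$-measurable event
$\{\sum_{r\le u}\gamma_i(r)^2\le m\}$. By (A3), the partial sums then form a
martingale with second moments at most $Km$, so they converge. By (A2), on
almost every path some $m$ keeps all the terms. Hence $R_i(t)$ is defined and
tends to $0$. From now on, fix a path on which this, (A1) and (A2) hold for
all $i$.

\emph{The inequality.} Fix $i$ and a number $b>\beta\ell$. Since
$|d_i(t)|/G(t)\le\beta\|y(t)\|$, there is a time $T$ such that
\begin{equation}\label{eq:late}
\gamma_i(t)\le1
\quad\text{and}\quad
\frac{|d_i(t)|}{G(t)}+|R_i(t)|\le b
\qquad(t\ge T).
\end{equation}
We claim that $z(t)=\max\{y_i(t)+R_i(t)-b,\,0\}$ satisfies
\begin{equation}\label{eq:key}
z(t+1)\le\bigl(1-\gamma_i(t)\bigr)z(t)\qquad(t\ge T).
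\end{equation}
This is clear if $z(t+1)=0$. Otherwise $y_i(t+1)>b-R_i(t+1)\ge0$. As
$G(t+1)\ge G(t)$, it follows that $y_i(t+1)\le x_i(t+1)/G(t)$. Now use
\eqref{eq:SA}, the identity $R_i(t+1)+\gamma_i(t)w_i(t)/G(t)=R_i(t)$, and
\eqref{eq:late}:
\begin{align*}
z(t+1)&\le\frac{x_i(t+1)}{G(t)}+R_i(t+1)-b\\
&=\bigl(1-\gamma_i(t)\bigr)\bigl(y_i(t)+R_i(t)-b\bigr)
+\gamma_i(t)\Bigl(\frac{d_i(t)}{G(t)}+R_i(t)-b\Bigr)
\le\bigl(1-\gamma_i(t)\bigr)z(t).
\end{align*}

\emph{The limit.} By \eqref{eq:key} and (A2),
$z(t)\le z(T)\exp\bigl(-\sum_{u=T}^{t-1}\gamma_i(u)\bigr)\to0$. Thus
$\limsup_ty_i(t)\le b$. Replacing $(x,d,w)$ by $(-x,-d,-w)$ gives the same
bound for $-y_i(t)$. Since $I$ is finite and $b>\beta\ell$ was arbitrary,
$\ell\le\beta\ell$, and so $\ell=0$.

In particular, $\|x(t)\|<G(t)$ for all large $t$. Because
$G(t)=\max\{G(t-1),\|x(t)\|\}$, this forces $G(t)=G(t-1)$. Hence $G$ is
eventually constant, and $x(t)=G(t)y(t)\to0$.
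\end{proof}

\subsection{Delays and Weighted Norms}

Theorem \ref{thm:main} needs nothing more, but the same proof covers the
outdated information and weighted norms allowed in the contraction theorem of
\cite{T}. Assumption (A1) served only to give
$\limsup_t|d_i(t)|/G(t)\le\beta\ell$ for use in \eqref{eq:late}. This remains
true if
\[
|d_i(t)|\le\beta\max_{\tau(t)\le u\le t}\|x(u)\|+\varepsilon(t),
\qquad\tau(t)\to\infty,\quad\varepsilon(t)\to0,
\]
because $G(t)\ge1$ and $\|x(u)\|/G(t)\le\|y(u)\|$ for $u\le t$. A weighted
maximum norm is reduced to $\|\cdot\|$ by dividing each component by its weight.

\subsection{Multi-agent Q-Learning Proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The minima of two vectors differ by at most the largest difference of their
entries. Since $P_j(\cdot\mid s,a)$ is a probability vector, \eqref{eq:F} gives
\[
\|F(Q)-F(Q')\|\le\beta\|Q-Q'\|.
\]
So $F$ has a unique fixed point $Q^*$. For $i=(j,s,a)$, set
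\begin{gather*}
x(t)=Q(t)-Q^*,\qquad d_i(t)=F_i(Q(t))-F_i(Q^*),\\
w_i(t)=\mathbf{1}\{i\text{ is visited at time }t\}\,
\bigl(Y_j(t)-F_i(Q(t))\bigr).
\end{gather*}
As $\gamma_i(t)=0$ when $i$ is not visited, the update \eqref{eq:Q} is exactly
\eqref{eq:SA}. The contraction bound gives (A1), and (C1) is (A2). By (C2),
$w_i(t)$ is $Y_j(t)$ minus its conditional mean when $i$ is visited, and zero
otherwise. Hence $E[w_i(t)\mid\cF_t]=0$, and by (C3),
\[
E[w_i(t)^2\mid\cF_t]\le E[Y_j(t)^2\mid\cF_t]
\le2\sigma^2+2\|Q(t)\|^2
\le2\bigl(\sigma^2+(1+\|Q^*\|)^2\bigr)G(t)^2.
\]
This is (A3). By Theorem \ref{thm:SA}, the Q-values of all the junctions
converge almost surely to $Q^*$.
\end{proof}

\end{document}
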